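# Strong Quasiconvexity without Function Values: Cyclic Characterizations with the Exact Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao and Nam proved that a Gâteaux differentiable function is $\sigma$-quasiconvex, $\sigma\ge0$, if and only if $\langle\nabla f(y),x-y\rangle\le-\frac\sigma2\|x-y\|^2$ whenever $f(x)\le f(y)$. We first extend this equivalence to negative $\sigma$, which answers a question of Dey and Reich. Second, our main result removes the function values. For $\sigma>0$, on a normed space of dimension at least two, the order $f(x)\le f(y)$ may be replaced by an arbitrary total preorder, and a cyclic inequality on the gradients alone characterizes $\sigma$-quasiconvexity. The same holds for Clarke subgradients of locally Lipschitz functions. Third, we show that on an open convex subset of a Hilbert space this characterization is valid exactly when no closed ball disconnects the set. Finally, we prove that no test on a bounded number of gradients can replace the cyclic condition.

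## 1. Introduction and Preliminaries

Differentiable quasiconvex functions can be recognized in two ways. The Arrow–Enthoven condition [2] combines the gradient with a comparison of function values, whereas quasimonotonicity involves the gradient alone. For Polyak's strongly quasiconvex functions [16], an exact analogue of the first condition is known. This paper gives an analogue of the second and determines when one can exist.

Table 1 lists the conditions that we compare. Here $C$ is a nonempty open convex subset of a real normed space $X$, and $\partial f$ is the gradient or the Clarke subdifferential of $f\colon C\to\mathbb R$ (Definition 1.1). For a given $\sigma\in\mathbb R$ we write
$$q_{y,p}(x):=\langle p,x-y\rangle+\frac\sigma2\|x-y\|^2 .$$

| Label | Condition (for all $x,y,x_i\in C$, $p\in\partial f(y)$, $p_i\in\partial f(x_i)$, $1\le m\le n$) |
|---|---|
| $(A_\sigma)$ | $f(x+t(y-x))\le\max\{f(x),f(y)\}-\frac\sigma2t(1-t)\Vert x-y\Vert^2$ for $0<t<1$ |
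| $(B_\sigma)$ | $f(x)\le f(y)\Rightarrow q_{y,p}(x)\le0$ |
| $(O_\sigma)$ | $x\preceq y\Rightarrow q_{y,p}(x)\le0$, for some fixed total preorder $\preceq$ on $C$ |
| $(C^n_\sigma)$ | $\min_{1\le i\le m}q_{x_i,p_i}(x_{i+1})\le0$, where $x_{m+1}:=x_1$ |
| $(P^n_\sigma)$ | $\langle p_i,x_{i+1}-x_i\rangle\ge0$ for all $i<m$ $\Rightarrow$ $q_{x_m,p_m}(x_1)\le0$ |

*Table 1. The superscript $\infty$ will mean that the condition holds for every $n$.*

A function satisfying $(A_\sigma)$ is called *$\sigma$-quasiconvex*. For $\sigma>0$, Vladimirov, Nesterov, and Chekanov [17] and Hadjisavvas and Lara [11] derived $(A_{\sigma/2})$ from $(B_\sigma)$. Bao and Nam [3, Theorem 3.2] proved $(A_\sigma)\Leftrightarrow(B_\sigma)$ for Gâteaux differentiable functions and $\sigma\ge0$. Matos Ascona et al. [15, Theorems 3.1 and 3.2] extended this, for $\sigma>0$, to Dini derivatives and Clarke subgradients. For $\sigma<0$, Dey and Reich obtained $(A_{3\sigma/2})$ from $(B_\sigma)$ and asked whether the factor $3/2$ can be removed [10, Remark 3.5].

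All these criteria compare values of $f$. The last three conditions of Table 1 do not. Condition $(C^2_\sigma)$ is the generalized quasimonotonicity of Lara, Marcavillaca, and Vuong [13], and $(P^2_\sigma)$ is strong pseudomonotonicity. By [3, Example 3.5 and Remark 3.7], neither yields a positive modulus. The longer versions are modeled on the cyclic quasimonotonicity and pseudomonotonicity of Daniilidis and Hadjisavvas [7].

We prove the following.

1. *Every real modulus.* For Gâteaux differentiable functions, $(A_\sigma)\Leftrightarrow(B_\sigma)$ for all $\sigma\in\mathbb R$ (Theorem 2.1).
2. *No function values.* Let $\sigma>0$ and $\dim X\ge2$. Each of $(O_\sigma)$, $(C^\infty_\sigma)$, $(P^\infty_\sigma)$ characterizes $\sigma$-quasiconvexity on $X$, on half-spaces, on Hilbert balls, and more generally on *inseparable* domains. They do so on every domain if the sublevel sets are closed in $X$ (Theorem 3.5). In these settings this strengthens [3, Theorem 3.2] and [15, Theorem 3.2], with no loss in the modulus.
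3. *Optimal domains.* In Hilbert spaces, the characterization holds for all admissible functions on $C$ if and only if no closed ball disconnects $C$ (Theorem 3.8).
4. *No shorter test.* No necessary condition on a bounded number of points and their gradients forces a positive modulus (Example 4.1 and Corollary 4.3).

Thus, in the setting of item 2,
$$(A_\sigma)\iff(B_\sigma)\iff(O_\sigma)\iff(C^\infty_\sigma)\iff(P^\infty_\sigma),$$
while $(C^n_\sigma)\nRightarrow(A_\mu)$ for all finite $n$ and all $\mu>0$.

Section 2 treats item 1, Section 3 treats items 2 and 3, and Section 4 treats item 4. Section 5 concludes.

We write $X^*$ for the dual of $X$, and $[x,y]$, $(x,y]$, $(x,y)$ for segments. We put
$$f^+(x;v):=\limsup_{t\downarrow0}\frac{f(x+tv)-f(x)}t,\qquad f^\circ(x;v):=\limsup_{z\to x,\ t\downarrow0}\frac{f(z+tv)-f(z)}t .$$

**Definition 1.1 (admissible functions).** We call $f\colon C\to\mathbb R$ *admissible* in either of two cases:

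- (G) $f$ is Gâteaux differentiable, and $\partial f(x):=\{\nabla f(x)\}\subseteq X^*$;
- (L) $f$ is locally Lipschitz, and $\partial f(x):=\{p\in X^*:\langle p,\cdot\rangle\le f^\circ(x;\cdot)\}$.

In both cases $f$ is continuous on segments, $\partial f(x)\neq\emptyset$, $0\in\partial f(x)$ at every local minimizer, and
$$f^+(x;v)\le\max_{p\in\partial f(x)}\langle p,v\rangle<\infty.\tag{1.1}$$
In case (L), the maximum equals $f^\circ(x;v)$ by the Hahn–Banach theorem; see [5, Section 2.1].

We also use *Dini's theorem*: a continuous function on a compact interval is nonincreasing if its upper right Dini derivative is nonpositive in the interior. With (1.1), it gives, for $a,b\in C$,
$$\langle p,b-a\rangle\le0\ \text{ for all }z\in(a,b),\ p\in\partial f(z)\quad\Longrightarrow\quad f(b)\le f(a).\tag{1.2}$$

## 2. The value-order characterization for every real modulus

The new part of the next theorem is the case $\sigma<0$, which answers the question in [10]. The proof compares the parameters $s$ and $1-s$, a device that also appears in Step 1 of the proof of [15, Lemma 3.1].

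**Theorem 2.1.** *Let $f$ be admissible and $\sigma\in\mathbb R$. Then $(B_\sigma)$ implies $(A_\sigma)$. The converse holds for every $\sigma$ in case (G), and for $\sigma>0$ in case (L).*

**Proof.** *$(B_\sigma)\Rightarrow(A_\sigma)$.* Fix $x,y\in C$. Put $d:=y-x$, $x_s:=x+sd$, $c:=\frac\sigma2\|d\|^2$, and
$$M(s):=\max\{f(x_s),f(x_{1-s})\},\qquad 0\le s\le\tfrac12 .$$
Let $0<s<\frac12$. If $f(x_s)=M(s)$, then $(B_\sigma)$ gives $(1-2s)\langle p,d\rangle\le-c(1-2s)^2$ for all $p\in\partial f(x_s)$. Hence $f^+(x_s;d)\le-c(1-2s)$. In the same way, $f(x_{1-s})=M(s)$ implies $f^+(x_{1-s};-d)\le-c(1-2s)$.

A term that does not attain the maximum at $s$ does not attain it near $s$. The upper right Dini derivative of $M$ at $s$ is therefore at most $-c(1-2s)$. By Dini's theorem, $M(s)+cs(1-s)\le M(0)$ on $[0,\frac12]$. This is $(A_\sigma)$ for $t=s$ and for $t=1-s$.

*$(A_\sigma)\Rightarrow(B_\sigma)$.* Let $f(x)\le f(y)$ and $v:=x-y\ne0$. Whenever $z,z+v\in C$ and $f(z+v)\le f(z)$, we have
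$$\frac{f(z+tv)-f(z)}t\le-\frac\sigma2(1-t)\|v\|^2,\qquad0<t<1 .$$
In case (G), take $z=y$ and let $t\downarrow0$.

In case (L), suppose first that $f(x)<f(y)$. The estimate then holds for all $z$ near $y$, so $f^\circ(y;v)\le-\frac\sigma2\|v\|^2$, as required. If $f(x)=f(y)$ and $\sigma>0$, every $x'\in(x,y)$ satisfies $f(x')<f(y)$. Thus $q_{y,p}(x')\le0$ for $p\in\partial f(y)$, and we let $x'\to x$. $\square$

## 3. Gradient conditions without function values

From now on $\sigma>0$.

### 3.1. The exact-modulus cyclic characterization

For $y\in C$ and $p\in X^*$, put
$$\Omega(y,p):=\{x\in X:q_{y,p}(x)\le0\}.$$
This set is closed, convex and bounded, and it contains $y$. In a Hilbert space it is the closed ball with center $y-p/\sigma$ and radius $\|p\|/\sigma$. The family of all these sets does not depend on $\sigma$.

**Definition 3.1 (inseparable domains).** The set $C$ is *inseparable* if $C\setminus\Omega(y,p)$ is connected for all $y\in C$ and $p\in X^*$.

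**Lemma 3.2.** *The set $C$ is inseparable if it contains a two-dimensional half-plane. It is also inseparable if it is an open ball in a Hilbert space of dimension at least two.*

**Proof.** Let $\Omega=\Omega(y,p)$. Suppose first that $x_0+W\subseteq C$, where $W=\mathbb Ru+[0,\infty)v$ and $u,v$ are linearly independent. Every $x\in C$ can be written as $(1-t)z+tx_0$ with $z\in C$ and $0<t<1$, because $C$ is open. Hence $x+W\subseteq C$.

Let $x,x'\in C\setminus\Omega$. Since $\Omega$ is convex, one of the two rays $x\pm[0,\infty)u$ misses $\Omega$, and likewise for $x'$. For large $T$, the segments
$$[x\pm Tu,\,x+Tv],\qquad[x+Tv,\,x'+Tv],\qquad[x'+Tv,\,x'\pm Tu]$$
miss the bounded set $\Omega$. Thus $x$ and $x'$ are joined in $C\setminus\Omega$.

In the second case we may take $C=\{\|x\|<\rho\}$. Let $\Omega$ have radius $r$ and center $-\beta e$, with $\beta\ge0$ and $\|e\|=1$. Rotating $x\in C\setminus\Omega$ to $\|x\|e$ along a shortest arc does not decrease its distance to $-\beta e$. So every point of $C\setminus\Omega$ is joined, within $C\setminus\Omega$, to the convex subset $\{te:0\le t<\rho,\ t+\beta>r\}$. $\square$

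The next lemma is standard (see [6] for the continuity statement). We include its short proof.

**Lemma 3.3.** *If an admissible $f$ satisfies $(P^2_\sigma)$, then its restriction to $C\cap Y$ is continuous for every finite-dimensional subspace $Y$.*

**Proof.** Suppose that $f(z)>\max\{f(a),f(b)\}$ with $z\in(a,b)$. By (1.2) there are $u\in(a,z)$, $v\in(z,b)$, $p\in\partial f(u)$ and $p'\in\partial f(v)$ with $\langle p,v-u\rangle>0$ and $\langle p',u-v\rangle>0$. This contradicts $(P^2_\sigma)$, so $f$ is quasiconvex.

Let $z\in C\cap Y$ and $\varepsilon>0$, and let $(e_i)$ be a basis of $Y$. For small $\delta>0$ we have $f<f(z)+\varepsilon$ at the points $z\pm\delta e_i$, and hence on their convex hull. This gives upper semicontinuity.

If $z$ lies in the closure of the convex set $S=\{w\in C\cap Y:f(w)\le\lambda\}$, choose $o$ in the relative interior of $S$. Then $[o,z)\subseteq S$, and continuity on segments gives $z\in S$. This gives lower semicontinuity. $\square$

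The following lemma is the main tool. It shows that if a function decreases along every segment approaching a convex body, then it is locally constant on the boundary of that body.

**Lemma 3.4 (Boundary lemma).** *Let $D$ be an open convex subset of a finite-dimensional space $Y$. Let $g\colon D\to\mathbb R$ be continuous, with $g^+(z;v)<\infty$ for all $z,v$. Let $K\subseteq D$ be bounded, convex and closed relative to $D$, with $0\in\operatorname{int}K$. Assume that*
$$k\in K,\quad z\in D,\quad(k,z]\cap K=\emptyset\quad\Longrightarrow\quad g(k)\le g(z).\tag{3.1}$$
*Let $\gamma$ be the Minkowski gauge of $K$, and put $\pi(z):=z/\gamma(z)$ for $z\neq0$. Then, on $D\setminus K$, the function $g\circ\pi$ is locally constant and $g\circ\pi\le g$.*

**Proof.** Since $\{\gamma\le1\}$ is the closure of $K$, we have $K=D\cap\{\gamma\le1\}$. For $z\in D\setminus K$ it follows that $\pi(z)\in K$ and that $(\pi(z),z]$ misses $K$. Hence $g(\pi(z))\le g(z)$.

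It remains to show that $g\circ\pi$ is constant on any segment $z_s=z_0+sv$, $0\le s\le1$, contained in the open set $D\setminus K$. Put $k_s:=\pi(z_s)$ and $\Gamma(s):=\gamma(z_0+sv)$. The function $\Gamma$ is finite and convex on $\mathbb R$. Fix $s\in(0,1)$.

*Step 1 (nearby supporting hyperplanes).* For $t\in(s,1)$, choose a linear functional $\xi_t\le\gamma$ with $\xi_t(z_t)=\gamma(z_t)$. Since $z_s=2z_t-z_{2t-s}$,
$$0\le\Gamma(s)-\xi_t(z_s)\le\Gamma(s)-2\Gamma(t)+\Gamma(2t-s)=o(t-s)\qquad(t\downarrow s).$$
The last equality holds because $\Gamma$ has a finite right derivative at $s$. Dividing by $\Gamma(s)$ gives $0\le1-\xi_t(k_s)=o(t-s)$.

*Step 2 (a comparison point).* For $t$ close to $s$, define
$$\lambda_t:=\frac{1+(t-s)^2}{\xi_t(k_s)},\qquad w_t:=\lambda_tk_s .$$
Then $0<\lambda_t-1=o(t-s)$ and $w_t\in D$. We have $\xi_t(w_t)>1=\xi_t(k_t)$, whereas $\xi_t\le1$ on $K$. Hence $(k_t,w_t]$ misses $K$. Fix $L>\max\{0,g^+(k_s;k_s)\}$. By (3.1), for $t$ close to $s$,
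$$g(k_t)\le g(w_t)\le g(k_s)+L(\lambda_t-1)=g(k_s)+o(t-s).$$

*Step 3 (conclusion).* By Step 2 and Dini's theorem, the continuous function $s\mapsto g(k_s)$ is nonincreasing. Reversing the segment shows that it is also nondecreasing. $\square$

**Theorem 3.5.** *Let $\dim X\ge2$, let $\sigma>0$, and let $f\colon C\to\mathbb R$ be admissible. Assume at least one of the following:*

- *(i) $C$ is inseparable, for instance $C=X$;*
- *(ii) every sublevel set $\{x\in C:f(x)\le\lambda\}$ is closed in $X$.*

*Then $(A_\sigma)$, $(B_\sigma)$, $(O_\sigma)$, $(C^\infty_\sigma)$ and $(P^\infty_\sigma)$ are equivalent.*

**Proof.** Theorem 2.1 gives $(A_\sigma)\Leftrightarrow(B_\sigma)$. Only the last implication below uses (i), (ii) or the dimension.

*$(B_\sigma)\Rightarrow(O_\sigma)$.* Order the points by their values.

*$(O_\sigma)\Rightarrow(C^\infty_\sigma)$.* If $x_i$ is a greatest point of the cycle, then $x_{i+1}\preceq x_i$, so $q_{x_i,p_i}(x_{i+1})\le0$.

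*$(C^\infty_\sigma)\Rightarrow(P^\infty_\sigma)$.* Take a chain satisfying the premise of $(P^\infty_\sigma)$. Delete each pair $(x_i,p_i)$ with $i<m$ and $x_i=x_{i+1}$. This preserves the premise, the first point and the last pair. Now $q_{x_i,p_i}(x_{i+1})>0$ for all $i<m$, so $(C^\infty_\sigma)$ forces $q_{x_m,p_m}(x_1)\le0$.

*$(P^\infty_\sigma)\Rightarrow(B_\sigma)$.* Fix $y\in C$ and $p\in\partial f(y)$, and write $\Omega:=\Omega(y,p)$. We must show that $f>f(y)$ on $C\setminus\Omega$. We construct a convex set $K$ with $y\in K\subseteq\Omega$ and apply Lemma 3.4 to it.

*Step 1 (a convex set defined by the gradients).* For $z,z'\in C$, say that $z'$ *follows* $z$ if $\langle z^*,z'-z\rangle>0$ for some $z^*\in\partial f(z)$. Let $U$ be the set of points reached from $C\setminus\Omega$ in finitely many such steps, possibly none. Put $K:=C\setminus U$. Then
$$K=C\cap\Omega\cap\bigcap_{z\in U}\ \bigcap_{z^*\in\partial f(z)}\{k:\langle z^*,k-z\rangle\le0\}.\tag{3.2}$$
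Thus $K$ is bounded, convex and closed relative to $C$. By $(P^\infty_\sigma)$, every chain of steps that ends at $y$ starts in $\Omega$. Hence $y\in K$.

Suppose that $k\in K$, $z\in C$, and $(k,z]$ misses $K$. Every $w\in(k,z)$ lies in $U$, so (3.2) gives $\langle w^*,k-z\rangle\le0$ for all $w^*\in\partial f(w)$. By (1.2), $f(k)\le f(z)$. So $f$ and $K$ have property (3.1) on $C$.

*Step 2 (reduction to finite dimension).* Fix $x\in C\setminus\Omega$. We claim that $f(x)\ge f(y)$.

Choose $h\ne0$ with $\langle p,h\rangle\ge0$ and $y+h\in C$. Then $(y,y+h]\subseteq C\setminus\Omega$. Under (i), the open connected set $C\setminus\Omega$ contains a polygonal path $\Pi$ from $y+h$ to $x$. Choose a finite-dimensional subspace $Y$ of dimension at least two that contains $x,y,h$, and also $\Pi$ under (i). Put $D:=C\cap Y$ and $K':=K\cap Y$. By Lemma 3.3, $f|_D$ is continuous.

Suppose that $K'$ has empty interior in $Y$. The points $z\in D$ outside the affine hull of $K'$ are then dense in $D$. For each of them $(y,z]$ misses $K$, so $f(y)\le f(z)$. The claim follows by continuity.

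Otherwise, translate within $Y$ so that $0\in\operatorname{int}K'$. By Step 1 and (1.1), Lemma 3.4 applies to $f|_D$ and $K'$. Since $y\in K'$ and $(y,y+h]$ misses $K'$, we have $\gamma(y)=1$, that is, $\pi(y)=y$.

*Step 3 (the claim under (i)).* The function $f\circ\pi$ is constant on the connected set $(y,y+h]\cup\Pi\subseteq D\setminus K'$. Its limit at $y$ is $f(y)$. Hence $f(x)\ge f(\pi(x))=f(y)$.

*Step 4 (the claim under (ii)).* The set $S:=\{\gamma=1\}=\pi(Y\setminus\{0\})$ is connected, because $\dim Y\ge2$. Its subset
$$S_0:=\{w\in S\cap D:f(w)=f(y)\}$$
contains $y$. A limit of points of $S_0$ lies in $D$ by (ii), and then in $S_0$ by continuity. So $S_0$ is closed.

Given $w\in S_0$, choose $r>1$ with $rw\in D$. For $w'\in S$ near $w$ we have $rw'\in D\setminus K'$, and Lemma 3.4 gives
$$f(w')=f(\pi(rw'))=f(\pi(rw))=f(w).$$
So $S_0$ is open in $S$. Therefore $S_0=S$, and again $f(x)\ge f(\pi(x))=f(y)$.

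*Step 5 (strict inequality).* We now know that $f\ge f(y)$ on the open set $C\setminus\Omega$. If equality held at a point $x$ of this set, then $x$ would be a local minimizer, so $0\in\partial f(x)$. Condition $(P^2_\sigma)$ for the pairs $(x,0)$ and $(y,p)$ would give $x\in\Omega$, a contradiction. $\square$

**Remark 3.6 (Comparison with earlier work).** The characterizations in [3] and [15] are proved by restricting $f$ to a line. That method cannot prove Theorem 3.5, because the equivalence is false in dimension one: the function of [3, Example 3.5] satisfies $(O_\sigma)$ for the preorder $|x|\le|y|$.

The chains in Step 1 come from Houthakker's theory of revealed preference [12]. They also underlie the notion of cyclic quasimonotonicity studied in [7, 8, 9]. The idea that regularity lets such chains recover the true order is present in Mas-Colell's work on Lipschitzian preferences [14]. We use none of the results of these papers.

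**Remark 3.7 (A formula for the modulus).** Let $f$ be Gâteaux differentiable and quasiconvex. Let $\operatorname{sqc}(f)$ and $\operatorname{qm}_n(f)$ be the suprema of the $\sigma\ge0$ for which $(A_\sigma)$ and $(C^n_\sigma)$ hold, respectively. The inequality $\operatorname{sqc}(f)\le\operatorname{qm}_2(f)$ is [3, Proposition 3.8]. Both conditions weaken as $\sigma$ decreases. Under the hypotheses of Theorem 3.5 we therefore obtain the equality
$$\operatorname{sqc}(f)=\inf_{n\ge2}\operatorname{qm}_n(f).$$

### 3.2. The optimal class of domains

In Hilbert spaces, assumption (i) cannot be weakened.

**Theorem 3.8.** *Let $X$ be a Hilbert space with $\dim X\ge2$, and let $\sigma>0$. The following are equivalent:*

- *(a) $C\setminus B$ is connected or empty for every closed ball $B$ of radius $r\geq0$;*
- *(b) every admissible function on $C$ satisfying $(P^\infty_\sigma)$ is $\sigma$-quasiconvex;*
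- *(c) every $C^\infty$ function on $C$ satisfying $(O_\sigma)$ is $\sigma$-quasiconvex.*

**Proof.** *(a) $\Rightarrow$ (b).* The sets $\Omega(y,p)$ are balls, so Theorem 3.5 applies.

*(b) $\Rightarrow$ (c).* We showed above that $(O_\sigma)$ implies $(P^\infty_\sigma)$ on every domain.

*(c) $\Rightarrow$ (a).* Suppose that $C\setminus B$ is the union of two disjoint nonempty open sets $U_1,U_2$. Write $B=\{\omega\le\lambda\}$, where $\omega(x):=\frac\sigma2\|x-x_0\|^2$. Then
$$\omega(x)-\omega(y)=\langle\nabla\omega(y),x-y\rangle+\frac\sigma2\|x-y\|^2.\tag{3.3}$$
The ball $B$ meets $C$. Follow a segment from a point of $U_i$ toward a point of $B\cap C$ until it first meets $B$. This shows that, for some $\delta>0$, the function $\omega$ takes every value in $(\lambda,\lambda+3\delta]$ on both $U_1$ and $U_2$.

Let $\theta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\lambda+\delta]$ and to $\delta$ on $[\lambda+2\delta,\infty)$. Put
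$$f:=\omega+\theta\circ\omega\ \text{ on }U_2,\qquad f:=\omega\ \text{ on }C\setminus U_2 .$$
The function $f$ is smooth on each of the open sets $U_1$, $U_2$ and $C\cap\{\omega<\lambda+\delta\}$, which cover $C$. At every point, $\nabla f$ is $\nabla\omega$ times a factor of at least $1$. By (3.3), $f$ satisfies $(O_\sigma)$ for the preorder $\omega(x)\le\omega(y)$.

Now choose $x\in U_1$ with $\omega(x)=\lambda+3\delta$ and $y\in U_2$ with $\omega(y)=\lambda+2\delta$. Then $\nabla f(y)=\nabla\omega(y)$, and
$$f(x)=f(y),\qquad\langle\nabla f(y),x-y\rangle+\frac\sigma2\|x-y\|^2=\delta>0.\tag{3.4}$$
So $(B_\sigma)$ fails, and hence so does $(A_\sigma)$. $\square$

In the Euclidean plane, for example, the characterization holds on discs and half-planes. It fails on strips, on squares, and on the interiors of noncircular ellipses.

## 4. The gap for tests with finitely many gradients

In this section $X\ne\{0\}$ is a Hilbert space. We first show that cycles of bounded length are not enough, even on $C=X$. The case $n=2$, $X=\mathbb R$ is due to Bao and Nam [3].

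**Example 4.1.** *For every $n\ge2$ and $\sigma>0$ there is $f\in C^\infty(X)$ that satisfies $(C^n_\sigma)$ but fails $(A_\mu)$ for every $\mu>0$.*

By scaling, it suffices to treat $\sigma=2$. The level sets will stretch far in one direction while remaining almost stationary on the opposite side. A cycle then has to cross a thin shell, which takes too many steps.

*Step 1 (auxiliary functions).* Fix a unit vector $e$ and write $\hat x:=\langle x,e\rangle$. With a smooth probability density $\psi$ supported in $[0,1]$, put
$$H(s):=\int_0^1\max\{s+r,0\}^2\,\psi(r)\,dr .$$
Then $H$ is smooth and nondecreasing, $H=0$ on $(-\infty,-1]$, $0\le H''\le2$, and $s^2\le H(s)\le(s+1)^2$ for $s\ge0$. Let $R\colon\mathbb R\to[0,1]$ be smooth, with $R=1$ on $(-\infty,-3]$ and $R=0$ on $[-2,\infty)$. Set
$$\kappa:=\frac1{1+\max|R''|},\qquad a_0:=\frac12,\qquad a_{k+1}:=a_k^4,\qquad\varepsilon_k:=\frac{\kappa\,a_{k+1}}{4n^2}.$$
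Note that $\sum_k\varepsilon_k\le\kappa\le1$.

We need numbers $t_0<\tau_0<t_0'<t_1<\tau_1<t_1'<\cdots\to\infty$, intervals $I_k:=[t_k,t_k']$, and smooth functions $a,b,c$ on $\mathbb R$ with these properties:

1. $0<a\le\frac12$, $a'\le0$, $a(t_k)=a_k$ and $a(\tau_k)=a_{k+1}$.
2. $b'>0$, $b(\mathbb R)=\mathbb R$, $b(t_0)=9$, and $b$ increases by at most $\varepsilon_k$ on $I_k$.
3. $E:=b'-a'(3+b^2)^2a^{-2}\le a/4$.
4. $0\le c\le\kappa$, and $c'=0$ outside $\bigcup_kI_k$. On $I_k$, the function $c$ increases by at most $\varepsilon_k$, and $0\le c'\le c'(\tau_k)=a_k/4$.

To obtain them, first choose $a,b$ with properties 1 and 2 for $(t_k,\tau_k,t_k')=(3k,3k+1,3k+2)$. The function $\theta:=a/(4+4E)$ is smooth, with values in $(0,1)$. Hence the solution of $s'=\theta(s)$, $s(0)=0$, is an increasing diffeomorphism of $\mathbb R$. Replace $a,b$ by $a\circ s,b\circ s$, and the marked times by their preimages. Properties 1 and 2 persist, and property 3 now holds because $E$ is multiplied by $\theta$. Finally, let $c$ vanish on $(-\infty,t_0]$, and let $c'$ be a sum of sufficiently narrow bumps of height $a_k/4$ centered at the points $\tau_k$.

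*Step 2 (the function).* For $0<\alpha\le\frac12$, put
$$G_\alpha(x,t):=\|x\|^2-(1-\alpha)H(\hat x)-c(t)R(\hat x)-b(t),\qquad G(x,t):=G_{a(t)}(x,t).$$
The supports of $H''$ and $R''$ are disjoint, and $|cR''|\le1$. Hence
$$\nabla_x^2G_\alpha\succeq2\alpha I.\tag{4.1}$$
Moreover,
$$v:=-\partial_tG=b'-a'H(\hat x)+c'R(\hat x)>0,$$
and $G(x,t)\to\mp\infty$ as $t\to\pm\infty$. So the equation $G(x,f(x))=0$ defines a function $f\in C^\infty(X)$. It satisfies $\nabla f=\nabla_xG/v$, and $f(z)>t$ if and only if $G(z,t)>0$.

Let $t=f(x)$. If $\hat x\ge0$, the equation $G=0$ gives
$$a(\hat x+1)^2\le2\hat x+1+b\le(3+b^2)(\hat x+1).$$
If $\hat x\le0$, then $H(\hat x)\le1$. In both cases $H(\hat x)\le(3+b^2)^2a^{-2}$. Property 3 yields
$$v(x,t)\le\tfrac14a(t)+c'(t)R(\hat x).\tag{4.2}$$

*Step 3 (single steps).* Write $x\to z$ if $\langle\nabla f(x),z-x\rangle+\|z-x\|^2>0$. With $t=f(x)$, this means
$$\langle\nabla_xG(x,t),z-x\rangle>-v(x,t)\|z-x\|^2.$$
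Call $x$ *exceptional* if $\hat x\le-2$ and $f(x)\in\bigcup_kI_k$, and *ordinary* otherwise. We claim that $x\to z$ has three consequences.

- (α) If $x$ is ordinary or $\hat z\le-1$, then $G(z,t)>\frac12a(t)\|z-x\|^2$. In particular, $f(z)>f(x)$.
- (β) If $f(x)\in I_k$, then $f(z)>t_k$.
- (γ) If $f(x),f(z)\in I_k$ and $\hat z\le-1$, then $\|z-x\|<1/n$.

If $x$ is ordinary, then $v\le a(t)/4$ by (4.2). Hence (4.1) gives (α), and (β) follows.

Let $x$ be exceptional, with $t\in I_k$. Then $v\le a_k/2$. The functions $G_{a_k}(\cdot,t)$ and $G(\cdot,t)$ agree on $\{\hat z\le-1\}$, which is a neighborhood of $x$. Hence (4.1) gives
$$G_{a_k}(z,t)>\tfrac12a_k\|z-x\|^2 .$$
This proves (α), since $a_k\ge a(t)$. It also proves (β), since $G(z,t_k)\ge G_{a_k}(z,t)$.

For (γ), use (α), the equality $H(\hat z)=0$, and the bound $a\ge a_{k+1}$ on $I_k$:
$$\tfrac12a_{k+1}\|z-x\|^2<G(z,t)-G(z,f(z))\le2\varepsilon_k\le\frac{a_{k+1}}{2n^2}.$$

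*Step 4 ($f$ satisfies $(C^n_2)$).* Suppose that $x_1\to\cdots\to x_m\to x_1$ with $m\le n$. Number the points so that $f(x_m)$ is the largest value. By (α), $x_m$ is exceptional and $\hat x_1>-1$. Let $f(x_m)\in I_k$. By (β) and the maximality of $f(x_m)$, the values $f(x_1),f(x_2),\dots$ all lie in $I_k$.

Now apply (γ) backward from $x_m$. By induction, $\hat x_{m-j}\le-2+j/n$ for $0\le j\le m-1$. Thus $\hat x_1<-1$, a contradiction.

*Step 5 ($f$ has no positive modulus).* Evaluate $b$ and $c$ at $\tau_k$, and put
$$y:=-\sqrt{b+c}\;e,\qquad x:=a_k^{-2}\sqrt b\;e .$$
Since $\hat y\le-3$, we have $G(y,\tau_k)=0$. Since $H(\hat x)\ge\hat x^2$, we have $G(x,\tau_k)\le a_{k+1}\hat x^2-b=0$. Hence $f(x)\le f(y)$.

At $y$ we have $\nabla_xG=2y$ and $v\ge a_k/4$, so $\|\nabla f(y)\|\le16\sqrt b/a_k$. If $f$ satisfied $(A_\mu)$, then $(B_\mu)$ would give
$$\mu\le\frac{2\|\nabla f(y)\|}{\|x-y\|}\le32a_k\qquad\text{for every }k.$$
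Hence $\mu\le0$. $\square$

To pass from the cyclic condition to arbitrary tests, we interpolate gradients. Attaching one function to each data point and taking an envelope is Afriat's idea [1]. A smooth version for utility functions is due to Chiappori and Rochet [4]. Here the smoothing must also preserve the modulus.

**Proposition 4.2 (Interpolation).** *Let $0<\sigma<\sigma'$, and let $f\in C^1(C)$ satisfy $(C^n_{\sigma'})$. For any $x_1,\dots,x_n\in C$ there is a $\sigma$-quasiconvex $h\in C^\infty(X)$ with $\nabla h(x_i)=\nabla f(x_i)$ for all $i$.*

**Proof.** We may assume that the points are distinct. Put $p_i:=\nabla f(x_i)$ and $q_i:=q_{x_i,p_i}$, formed with the modulus $\sigma$.

*Step 1 (one function for each point).* Draw an arrow from $i$ to $j$ when $\langle p_i,x_j-x_i\rangle+\frac{\sigma'}2\|x_j-x_i\|^2>0$. By $(C^n_{\sigma'})$ there is no directed cycle. We can therefore renumber the points so that every arrow increases the index. Since $\sigma<\sigma'$, there is $\delta>0$ with $q_j(x_i)\le-\delta$ for all $i<j$.

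Choose numbers $\beta_1,\dots,\beta_n$ successively so that $\beta_j\ge\beta_i+q_i(x_j)+1$ for $i<j$. Put $M:=1+\max_{i,j}|\beta_i-\beta_j|$. Let $\theta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\delta]$ and to $0$ on $[0,\infty)$. Define
$$\phi_j(s):=\beta_j+s-M\theta(s),\qquad u_j:=\phi_j\circ q_j .$$
Then $\phi_j'\ge1$, and
$$u_j(x_j)=\beta_j,\qquad\nabla u_j(x_j)=p_j,\qquad u_i(x_j)\le\beta_j-1\quad(i\ne j).\tag{4.3}$$

*Step 2 (a smooth envelope).* Let $\chi=0$ on $(-\infty,-1]$. For $s>-1$, let $\chi(s)$ be the multiple of $\int_{-1}^s\exp\bigl(r-\frac1{r+1}\bigr)dr$ normalized by $\chi(0)=1$. Then $\chi$ is smooth, and $\chi''\ge\chi'>0$ on $(-1,\infty)$.

Fix $0<\varepsilon\le1$ with $\varepsilon M\max|\theta''|\le1$. Define $h(x)$ by
$$\sum_j\chi\Bigl(\frac{u_j(x)-h(x)}\varepsilon\Bigr)=1 .$$
As a function of the unknown $h(x)$, the sum decreases from $\infty$ to $0$ and has negative derivative wherever it is positive. So $h$ is well defined and smooth. Implicit differentiation at $y$ gives
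$$\nabla h(y)=\sum_jm_j\nabla q_j(y),\qquad m_j:=\frac{w_j\,\phi_j'(q_j(y))}{\sum_iw_i},\qquad w_j:=\chi'\Bigl(\frac{u_j(y)-h(y)}\varepsilon\Bigr).$$
Here $m_j\ge0$ and $\sum_jm_j\ge1$. By (4.3), $h(x_j)=\beta_j$, and only the $j$th weight is nonzero at $x_j$. Hence $\nabla h(x_j)=p_j$.

*Step 3 (the modulus).* Fix $y$, and put $\Psi_j(s):=\chi\bigl((\phi_j(s)-h(y))/\varepsilon\bigr)$. This function is convex, because
$$\varepsilon^2\Psi_j''=\chi''\,(\phi_j')^2+\varepsilon\chi'\phi_j''\ge\chi'\,(1-\varepsilon|\phi_j''|)\ge0 .$$
Also $\Psi_j'(q_j(y))=m_j\varepsilon^{-1}\sum_iw_i$. If $h(x)\le h(y)$, then
$$\sum_j\Psi_j(q_j(x))\le1=\sum_j\Psi_j(q_j(y)).$$
The tangent inequality for each $\Psi_j$ now gives
$$0\ge\sum_jm_j\bigl(q_j(x)-q_j(y)\bigr)=\langle\nabla h(y),x-y\rangle+\frac\sigma2\|x-y\|^2\sum_jm_j .$$
Thus $h$ satisfies $(B_\sigma)$, and Theorem 2.1 gives $(A_\sigma)$. $\square$

**Corollary 4.3.** *Let $\sigma>0$.*

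- *(a) For every $n$ there is $f\in C^\infty(X)$ that fails $(A_\mu)$ for all $\mu>0$, but whose gradient agrees on each set of $n$ points with that of some smooth $\sigma$-quasiconvex function.*
- *(b) If a closed ball disconnects $C$, there is $f\in C^\infty(C)$ that fails $(A_\sigma)$, but whose gradient agrees on each finite set with that of some smooth $\sigma$-quasiconvex function.*

**Proof.** For (a), apply Proposition 4.2 to the function of Example 4.1 with parameter $2\sigma$.

For (b), take the function constructed in the proof of Theorem 3.8 and multiply it by $1+\eta$. (That construction works in every dimension.) The product satisfies $(O_{(1+\eta)\sigma})$, and hence $(C^\infty_{(1+\eta)\sigma})$. By (3.4), it still violates $(B_\sigma)$ for small $\eta>0$. Proposition 4.2 applies for every $n$. $\square$

**Remark 4.4.** Consider any test requiring that all tuples $(x_i,\nabla f(x_i))_{i\le n}$ belong to a prescribed set. If every smooth $\sigma$-quasiconvex function passes it, then so does the function in (a). On the domains in (b), even a family of such tests with unbounded $n$ cannot characterize $\sigma$-quasiconvexity.

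## 5. Conclusion

The value-order characterization holds with the exact modulus for every real $\sigma$. For $\sigma>0$ and in dimension at least two, the function values can be dropped from it: the cyclic form of generalized quasimonotonicity is an exact characterization on inseparable domains, and on all domains for functions with closed sublevel sets. In Hilbert spaces, no test on finite samples of the gradient can cover more domains or use a bounded number of points.

Two questions remain open here. The first is whether Theorem 3.5 has a version for merely continuous functions, since Lemma 3.4 needs upper Dini derivatives that are not $+\infty$. The second is how fast $\operatorname{qm}_n(f)$ converges to $\operatorname{sqc}(f)$ when $\nabla f$ is Lipschitz.
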